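# Pattern Recognition with Separate Density Estimates: Minimax Rates and the Price of Adaptation for Smooth Log-Odds

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Two class densities on a $d$-dimensional cube are assumed bounded away from zero and infinity, and only their log-ratio is assumed smooth. A pointwise consistent density estimate is constructed which, applied to each class separately, gives excess risk $O(n^{-\beta(1+\alpha)/(2\beta+d)})$ for any known Hölder exponent $\beta$ and any margin exponent $\alpha$. For $\alpha\beta\le1$ this is the minimax rate over all procedures. For unknown $\beta\in(0,B]$, where $B\ge1$ and $\alpha B\le1$, the best rate exponents of procedures that score the classes separately are determined exactly. Each such procedure is optimal for at most one $\beta$. The lower bounds require the constants of the model to be sufficiently large.**

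## I. Introduction

A classical way to recognize patterns is to estimate each class density from the observations of that class and to insert the estimates into the Bayes rule. Greblicki [1] proved that pointwise consistency almost everywhere makes this procedure asymptotically optimal, even if the estimates do not integrate to one. This paper asks how much is lost by treating the classes separately.

Rates for smooth class densities were studied by Marron [2] and Yang [3]. The usual objection to the method [4], [5] concerns a different case, in which the densities are irregular and only their ratio is smooth. Audibert and Tsybakov [6] obtained the optimal rates in that case by local polynomial regression. Holzmann and Meister [7] recently did so for the density ratio itself. Both methods fit the two samples jointly. Comparing local counts, as in [8], exploits smoothness of the ratio only up to order one. Goldberg [9] raised the question of the cost of separate class scores in the PAC model.

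We answer the question for densities bounded above and below on a cube. If the smoothness is known, nothing is lost in rate. A procedure of exactly the form considered in [1] attains the rate of [6] for every order of smoothness, with no regularity of the densities (Theorem 1). If the smoothness is unknown, a power of $n$ is lost whatever estimate is used, and we determine that power (Theorem 2). The lower bounds hold in the range of margin exponents stated in the abstract.

Several ingredients have earlier sources. Local log-polynomial models are used in local likelihood estimation [10], [11]. We fit them by the Itakura–Saito criterion [12], whose equations are of the entropy balancing type [13]. Rounding with a common random offset is used in reproducible learning [14]. Our lower bound is related in spirit to the bias–variance bounds of [15], but it must apply to scores on an arbitrary scale and so uses only their order.

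## II. Learning Procedures

Let $(\theta,X)$ take values in $\{1,2\}\times R^d$, and let $\mu$ be Lebesgue measure. Denote the prior probabilities by $p_i$ and the class densities by $f_i$. Put
$$g_i=p_if_i,\qquad \ell=\log(g_1/g_2).$$
The probability of misclassification of a decision function $\psi$ is $R(\psi)$, and its minimum is $R_0$.

Fix $\alpha\ge0$ and $\Lambda\ge2$. For $\beta>0$, let $\mathcal G(\beta)$ be the set of problems $(g_1,g_2)$ supported on $I=[0,1)^d$ that satisfy three conditions.

**(A)** $\Lambda^{-1}\le g_i\le\Lambda$ on $I$, for $i=1,2$.

**(B)** For each $x\in I$ there is a polynomial $q_x$ of degree less than $\beta$ such that $|\ell(y)-q_x(y)|\le\Lambda|y-x|^\beta$ for $y\in I$.

**(C)** $\mu\{x\in I:0<|\ell(x)|\le t\}\le\Lambda t^\alpha$ for all $t>0$.

Condition (C) is the margin condition of [6], and it is void for $\alpha=0$. The densities need not be continuous anywhere.

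A decision at $x$ is *wrong* if it selects the class with the strictly smaller $g_i(x)$. Under (A),
$$R(\psi)-R_0=\int_{\{\psi\text{ wrong}\}}|g_1-g_2|\,d\mu,\qquad \Lambda^{-1}|\ell|\le|g_1-g_2|\le\Lambda|\ell|. \tag{1}$$

The learning sequence consists of $n$ independent copies of $(\theta,X)$. Let $S_i$ be the list of the $N_i$ observations from class $i$. For a procedure $\{\psi_n\}$, put
$$W_n(\beta)=\sup_{\mathcal G(\beta)}\,[ER(\psi_n)-R_0].$$

A procedure is *separate* if
$$\psi_n(x)=\begin{cases}1,&T_{1n}(x,S_1,U)\ge T_{2n}(x,S_2,U),\\2,&\text{otherwise}.\end{cases}$$
Here the scores $T_{in}$ are arbitrary measurable real functions, and $U$ is uniform on $[0,1)$ and independent of the data. Taking $T_{in}=(N_i/n)f_{in}(x)$, where $f_{in}$ is a density estimate computed from $S_i$, gives the procedures of [1] with a fixed rule for ties. In that case a class with $N_i=0$ receives score zero.

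The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the fixed parameters of the model and of the construction.

## III. Pointwise Properties of a Local Estimate

Since $g_1$ and $g_2$ are irregular, their estimates may have large biases. We arrange for the two biases to be almost equal on the logarithmic scale.

Fix an integer $r\ge0$. Let $\mathcal P_r$ be the space of polynomials of degree at most $r$, with the supremum norm on $I$. For a finite measure $\nu$ on $I$, define
$$F_\nu(\pi)=\int_I e^{-\pi}\,d\nu+\int_I\pi\,d\mu,\qquad \pi\in\mathcal P_r .$$
The reason for this criterion is the identity
$$F_{e^q\nu}(\pi+q)=F_\nu(\pi)+\int_I q\,d\mu,\qquad q\in\mathcal P_r. \tag{2}$$
Thus multiplying $\nu$ by $e^q$ adds exactly $q$ to the minimizer, however irregular $\nu$ is.

*Lemma 1:* There are $A>1$ and $\varepsilon_0>0$, depending only on $r,d,\Lambda$, with the following properties. If $\Lambda^{-1}\le g\le\Lambda$, then $F_{g\mu}$ has a unique minimizer $\pi_g$, and $\|\pi_g\|\le A-1$. If, moreover,
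$$\varepsilon:=\sup_{p\in\mathcal P_{2r},\ \|p\|\le1}\Big|\int pe^{-\pi_g}(d\nu-g\,d\mu)\Big|\le\varepsilon_0,$$
then $F_\nu$ has a unique minimizer $\pi_\nu$, and $\|\pi_\nu-\pi_g\|\le\varepsilon/\varepsilon_0$.

*Proof:* Since $\Lambda^{-1}e^{-t}+t\ge|t|-C$, we have $F_{g\mu}(\pi)\ge\int|\pi|\,d\mu-C$. Also $F_{g\mu}(0)\le\Lambda$. Strict convexity and the equivalence of norms on $\mathcal P_r$ give the first assertion.

The minimizer satisfies $\int pe^{-\pi_g}g\,d\mu=\int p\,d\mu$ for $p\in\mathcal P_r$. There is also $c_0>0$, depending only on $r,d,\Lambda$, such that $\int p^2e^{-\pi_g}g\,d\mu\ge6c_0\|p\|^2$. Take $\varepsilon_0=c_0/2$.

Let $p\in\mathcal P_r$ and $\|p\|=t\le1$. Then $e^{-p}-1+p\ge p^2/3$, and therefore
$$\begin{aligned}F_\nu(\pi_g+p)-F_\nu(\pi_g)&=\int e^{-\pi_g}(e^{-p}-1+p)\,d\nu-\int pe^{-\pi_g}(d\nu-g\,d\mu)\\&\ge\tfrac13(6c_0-\varepsilon)t^2-\varepsilon t\ \ge\ c_0t^2-\varepsilon t.\end{aligned}$$
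This is positive for $\varepsilon/c_0<t\le1$. By convexity, $F_\nu$ attains its global minimum within distance $\varepsilon/c_0$ of $\pi_g$. The same bounds show that $\int p^2d\nu>0$ for $p\ne0$, so $F_\nu$ is strictly convex. ■

A *bandwidth* is a number $h=2^{-m}$, $m=0,1,\dots$. Let $Q$ be the dyadic cube of side $h$ containing $x$, and let $\tau$ map $Q$ onto $I$ by translation and scaling. For a sample $S$, put
$$\nu=h^{-d}\sum_{X_j\in S\cap Q}\delta_{\tau X_j}.$$
If $\nu=0$, set $L_h(x)=0$. Otherwise, let $\pi$ minimize $F_\nu$ among the polynomials in $\mathcal P_r$ whose oscillation on $I$ is at most $2A$, and set
$$L_h(x)=\max\{0,\pi(\tau x)\}.$$
Minimization over the constant term gives $\int e^{-\pi}d\nu=1$. Hence a minimizer exists by compactness, and it satisfies
$$|\pi-\log\nu(I)|\le2A. \tag{3}$$
If there are several minimizers, take the one of least $L_2$ norm. We write $L_{ih}$ when the sample is $S_i$.

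*Lemma 2:* Let $\beta\le r+1$ and $n>e^A$. For every problem in $\mathcal G(\beta)$, every $x\in I$, and every bandwidth $h$, there are numbers $a_{ih}$ with $|a_{ih}|\le A-1$ such that
$$|a_{1h}-a_{2h}-\ell(x)|\le C_1h^\beta, \tag{4}$$
$$P\{|L_{ih}(x)-\log n-a_{ih}|>t\}\le C\exp(-cnh^dt^2),\qquad0<t\le1. \tag{5}$$
The constants do not depend on the problem or on $x,h,n$.

*Proof:* Identify $Q$ with $I$ through $\tau$, and let $a_{ih}=\pi_{g_i}(\tau x)$.

On $Q$ we have $g_1=e^{q_x}e^\rho g_2$, where $|\rho|\le Ch^\beta$ and $q_x(x)=\ell(x)$. For small $h$, Lemma 1 shows that the minimizer for the measure $e^\rho g_2\mu$ is within $Ch^\beta$ of $\pi_{g_2}$. By (2), adding $q_x$ to this minimizer gives $\pi_{g_1}$. This proves (4) for small $h$. For the other $h$, it holds because its left side is bounded.

For class $i$, the measure $\nu/n$ has mean $g_i\mu$. For fixed $p$, the integral $\int pe^{-\pi_{g_i}}d\nu/n$ is an average of $n$ independent variables whose absolute values and variances are at most $Ch^{-d}$. Apply Bernstein's inequality to a basis of $\mathcal P_{2r}$. The quantity $\varepsilon$ of Lemma 1, computed for $\nu/n$, then satisfies
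$$P\{\varepsilon>\varepsilon_0t\}\le C\exp(-cnh^dt^2).$$

Outside this event, (2) shows that the unconstrained minimizer of $F_\nu$ is $\log n+\pi_{\nu/n}$, with $\|\pi_{\nu/n}-\pi_{g_i}\|\le t$. It is positive and has oscillation at most $2A$. Its value at $\tau x$ is therefore $L_{ih}(x)$. ■

The next lemma assumes none of (A)–(C).

*Lemma 3:* Let $S$ consist of the first $N$ terms of an independent sequence with an arbitrary density $f$ on $R^d$. Let $x$ be a Lebesgue point of $f$. Fix $0<\kappa<1$, and call $h$ admissible if $Nh^d\ge N^\kappa$. With probability one:

(a) $e^{L_h(x)}/N\to f(x)$ along every sequence of admissible $h=h_N\to0$;

(b) if $f(x)>0$, then $|L_h(x)-\log N|$ is bounded over all $N$ and all admissible $h$.

*Proof:* The means of $f$ over the cubes $Q$ are bounded. They are bounded away from zero if $f(x)>0$. There are $O(\log N)$ admissible bandwidths, so Bernstein's inequality and the Borel–Cantelli lemma give
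$$\int p\,d\nu/N-\int p\,(f\circ\tau^{-1})\,d\mu\to0\quad\text{a.s.},$$
uniformly over admissible $h$ and over $p\in\mathcal P_{2r}$ with $\|p\|\le1$. Also $f\circ\tau^{-1}\to f(x)$ in $L_1(I)$ as $h\to0$.

Taking $p=1$ and using (3) proves (b), and proves (a) when $f(x)=0$. When $f(x)>0$, apply Lemma 1 to $\nu/(Nf(x))$ and $g\equiv1$, for which $\pi_g=0$. Together with (2), this proves (a). ■

## IV. Minimax Optimality of the Risk

The cancellation (4) requires a common bandwidth. A bandwidth chosen as a function of $N_i$ would generally differ between the classes. We therefore tie the bandwidth to the value of the estimate itself.

Given $\beta$, take $r=\lceil\beta\rceil-1$ and the knots $\xi_m=m(2\beta+d)\log2$. For a sample of size $N\ge1$ and a point $x$, let $L(\xi)$, $\xi\ge0$, be the piecewise linear function with $L(\xi_m)=L_{2^{-m}}(x)$. Define
$$\xi^*=\min\{\xi\ge0:L(\xi)\le\xi\},\qquad \hat f_N(x)=e^{\xi^*}/N. \tag{6}$$
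By (3), $L(\xi_m)\le2A+\log N+md\log2$, so the minimum exists. Since $L$ is continuous and nonnegative, $L(\xi^*)=\xi^*$.

The estimate (6) depends only on its own sample and on $d,\beta,\Lambda$. It uses neither $n$ nor randomization.

*Theorem 1:* Let $\beta>0$ and $\alpha\ge0$.

(i) For every density on $R^d$, the estimate (6) is strongly consistent at every Lebesgue point.

(ii) The procedure that applies (6) to each class and compares the values $(N_i/n)\hat f_{N_i}(x)$ satisfies
$$W_n(\beta)\le Cn^{-\beta(1+\alpha)/(2\beta+d)}.$$

(iii) If $\alpha\beta\le1$ and $\Lambda$ is sufficiently large, every procedure, separate or not, satisfies
$$W_n(\beta)\ge cn^{-\beta(1+\alpha)/(2\beta+d)}.$$
The required size of $\Lambda$ depends only on $d$ and an upper bound for $\beta$.

*Corollary 1:* For arbitrary class densities on $R^d$, the procedure in (ii) satisfies $R(\psi_n)\to R_0$ almost surely.

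This follows from (i) and [1, Theorem 2], by which strong pointwise consistency almost everywhere implies almost sure convergence of the risk. That theorem needs no normalization of the estimate, and (6) need not integrate to one.

*Proof of Theorem 1:*

*A. Consistency:* Use Lemma 3 with $\kappa=\beta/(2\beta+d)$. For each fixed $D$ and all large $N$, the knots below $\log N+D$ correspond to admissible bandwidths.

Suppose $f(x)>0$. By (b), there is almost surely a finite $D$ such that, for large $N$,
$$|L(\xi)-\log N|\le D\quad\text{for }0\le\xi\le\log N+D.$$
Hence $|\xi^*-\log N|\le D$. The bandwidths at the knots adjacent to $\xi^*$ tend to zero, so (a) gives
$$\xi^*-\log N=L(\xi^*)-\log N\to\log f(x).$$

Suppose $f(x)=0$. For every $D$, (a) gives $L(\log N-D)-\log N\to-\infty$. Thus $\hat f_N(x)\le e^{-D}$ eventually.

*B. Upper bound:* Put $\delta=n^{-\beta/(2\beta+d)}$. We may assume that $n>e^A$. Fix $x$ with $\ell(x)\ne0$.

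At the knots $\xi_m\le\log n+A+\xi_1$, the numbers $nh^d$ form a geometric progression and are at least $c\delta^{-2}$. Apply (5) with $t=1$. Outside an event of probability $C\exp(-c\delta^{-2})$, we have $|L_{ih}(x)-\log n|\le A$ at all these knots, for both classes. Both solutions $\xi_1^*,\xi_2^*$ of (6) then lie in the window
$$[\log n-A,\ \log n+A].$$

A bounded number of knots determine the two interpolants $L_1,L_2$ on this window. At those knots, $h^\beta\le C\delta$. Suppose that $|\ell(x)|\ge C\delta$, with $C$ large, and recall that $|\ell|\le2\log\Lambda$. By (4) and (5), outside an event of probability $C\exp(-c\ell(x)^2/\delta^2)$, the difference $L_1-L_2$ has the sign of $\ell(x)$ throughout the window.

If this sign is positive, then
$$L_2(\xi_1^*)<L_1(\xi_1^*)=\xi_1^*,$$
and hence $\xi_2^*<\xi_1^*$. The scores are $e^{\xi_i^*}/n$, so the decision is correct. The negative case is symmetric. After enlarging $C$ to cover small $|\ell(x)|$, we obtain
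$$P\{\psi_n(x)\text{ is wrong}\}\le C\exp(-c\ell(x)^2/\delta^2).$$

Now split the integral (1) into the set $0<|\ell|\le\delta$ and the sets $2^{k-1}\delta<|\ell|\le2^k\delta$. Condition (C) gives
$$W_n(\beta)\le C\sum_{k\ge0}(2^k\delta)^{1+\alpha}e^{-c4^k}\le C\delta^{1+\alpha}.$$

*C. Lower bound:* This is the usual hypercube argument, as in [6]. Put $\delta=c_1n^{-\beta/(2\beta+d)}$ and $h=\delta^{1/\beta}$, with $c_1$ small. Choose $m=\lceil2^{-d}\delta^\alpha h^{-d}\rceil$ disjoint open balls in $I$, with diameter $h$ and centers $x_j$. Since $\alpha\beta\le1$, we have $2^{-d}\delta^\alpha\le mh^d\le2\delta^\alpha$.

Let $g_1+g_2\equiv1$ and
$$\ell(x)=\delta\sum_{j=1}^m\omega_j\big(1-4|x-x_j|^2/h^2\big)_+^\beta,\qquad\omega_j=\pm1 .$$
Conditions (A) and (B) hold for large $\Lambda$. So does (C), because
$$\mu\{0<|\ell|\le t\}\le Cmh^d\min(1,t/\delta)^{1/\beta}\le Ct^\alpha.$$

Changing one sign changes the law of the learning sequence by a Kullback–Leibler divergence of at most $Cn\delta^2h^d$. For small $c_1$, the variation distance is therefore at most $1/2$. At each point of each ball, the probability of a wrong decision, averaged over the signs, is then at least $1/4$. By (1), $W_n(\beta)\ge c\delta mh^d\ge c\delta^{1+\alpha}$. ■

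## V. The Risk for Unknown Smoothness

Fix $B\ge1$ and $0\le\alpha\le1/B$. Define the *rate exponent* of a procedure by
$$e(\beta)=\liminf_{n\to\infty}\frac{-\log W_n(\beta)}{(1+\alpha)\log n},\qquad0<\beta\le B.$$
For large $\Lambda$, Theorem 1 shows that its best value at a single $\beta$ is $s^*(\beta)=\beta/(2\beta+d)$. Put
$$y(s,\beta)=\frac{\beta\,[\,2+\alpha-2(1+\alpha)s\,]}{2\beta+(2+\alpha)d},\qquad e_s(\beta)=\min\{s,\ y(s,\beta)\}.$$
Equivalently, $y=y(s,\beta)$ solves
$$2t+\frac{dy}{\beta}=1,\qquad\text{where }t=\frac{y+(1+\alpha)s}{2+\alpha}. \tag{7}$$
The function $y$ is strictly decreasing in $s$, and $y(s^*(\beta),\beta)=s^*(\beta)$.

*Theorem 2:* Let $B\ge1$ and $0\le\alpha\le1/B$. There is $\Lambda_0=\Lambda_0(d,B)$ such that the following hold for $\Lambda\ge\Lambda_0$.

(i) For every separate procedure there is $s\in[0,s^*(B)]$ such that $e(\beta)\le e_s(\beta)$ for all $\beta\in(0,B]$.

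(ii) For every $s\in(0,s^*(B)]$ there is a separate procedure with $e(\beta)=e_s(\beta)$ for all $\beta\in(0,B]$. It is derived from a density estimate that uses $n$ and $U$ and is strongly consistent almost everywhere for every density.

*Corollary 2:* Under these assumptions, a separate procedure has the minimax exponent for at most one $\beta\in(0,B]$.

Indeed, $e_s(\beta)\ge s^*(\beta)$ forces $s=s^*(\beta)$.

For example, let $d=1$, $\alpha=0$, and $B=2$. A separate procedure with the optimal exponent $1/3$ at $\beta=1$ cannot exceed $1/3$ at $\beta=2$. If it has the optimal exponent $2/5$ at $\beta=2$, its best possible exponent at $\beta=1$ is $3/10$.

*Remark 1:* The loss is due to separation. With access to both samples, the following version of Lepski's method [16] attains $s^*(\beta)$ for all $\beta\le B$ at once. Take $r=\lceil B\rceil-1$, and put
$$Z_h=L_{1h}(x)-L_{2h}(x),\qquad \sigma_h=(nh^d)^{-1/2}\log n.$$
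Among the bandwidths with $\sigma_h\le1$, take the smallest for which $|Z_h|>2\sigma_h$, and decide by the sign of $Z_h$. If there is none, choose class 1.

Let $h_*$ be the largest bandwidth with $C_1h^\beta\le\sigma_h$. By Lemma 2, with probability $1-O(n^{-2})$, we have $|Z_h-\ell(x)|\le2\sigma_h$ for all the bandwidths considered up to $h_*$. The decision is then correct whenever $|\ell(x)|>4\sigma_{h_*}$. Since $\sigma_{h_*}=n^{-s^*(\beta)+o(1)}$, the claim follows from (1) and (C).

Part (i) of the theorem rests on the following inequality.

*Lemma 4:* Under the assumptions of Theorem 2, let $\beta,\beta'\in(0,B]$. There is $c>0$ with the following property. Let $0<\Delta\le c$, let $K\ge2$ be an even integer, and put $\sigma=\Delta/K$. If
$$n\sigma^2\Delta^{d/\beta}\le c,\qquad\Delta^{1/\beta}\le\sigma^\alpha, \tag{8}$$
then every separate procedure satisfies
$$\frac{W_n(\beta)}{\Delta^{1+\alpha}}+\frac{\Delta\,W_n(\beta')}{\sigma^{2+\alpha}}\ge c. \tag{9}$$

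*Proof:* We construct a cycle of densities around which an accurate score would have to increase. At each of $K$ steps, the log-density is raised by $\sigma$ on a wide region and lowered by $4\sigma$ on a region too small for the change to be detected reliably.

*A. The problems:* Fix a function $\zeta:R\to[0,1]$ that vanishes outside $(0,1)$, is positive and smooth inside, and equals 1 on $[1/3,2/3]$. Let it equal $t^B$ just to the right of 0 and $(1-t)^B$ just to the left of 1. Fix also a smooth function $\varphi$ with values in $[0,1]$ and compact support in the open unit cube. Let it equal 1 on $[1/3,2/3]^d$ and have $1/4$ and $1/2$ as regular values. Since $\alpha\le1/B\le1$, for all $t>0$,
$$\mu\{x\in I:0<\zeta(x_1)\le t\}\le Ct^\alpha,\qquad\mu\{x\in I:|\varphi(x)-a|\le t\}\le Ct^\alpha\quad(a=\tfrac14,\tfrac12). \tag{10}$$

Put $w=\sigma^\alpha/2$, $J=\lfloor K^\alpha\rfloor$, and $h=\Delta^{1/\beta}/6$. Then
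$$\Delta^\alpha/4\le Jw\le\Delta^\alpha/2,\qquad h\le w/3.$$
For $b=1,\dots,J$, let $\zeta_b(x)=\zeta(x_1/w-b+1)$. These functions are supported in consecutive strips of width $w$ within $\{x_1\le1/2\}$.

In the middle third of each strip, place disjoint cubes of side $h$ with total measure at least $cw$. Let $\varphi_j$ be the copy of $\varphi$ on the $j$th cube. Call the image of $[1/3,2/3]^d$ its *core*. The cores have total measure at least $c\Delta^\alpha$.

The other half of $I$ is used to keep the priors fixed. Let $\chi(x)=\zeta(2x_1-1)$ and $\gamma^{-1}=\int_I(1+e^\chi)\,d\mu$. For $u$ supported in $\{x_1\le1/2\}$ with $|u|\le12\Delta$, define
$$G_i(u)=\gamma\exp(u+\kappa_i(u)\chi).$$
Here $\kappa_1(0)=1$, $\kappa_2(0)=0$, and $\kappa_i(u)$ is determined by $\int_I G_i(u)\,d\mu=\int_I G_i(0)\,d\mu$. The function $\kappa\mapsto\int_I e^{\kappa\chi}d\mu$ has a positive continuous derivative. Thus, for small $\Delta$, the numbers $\kappa_i(u)$ exist and satisfy
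$$|\kappa_i(u)-\kappa_i(0)|\le\tfrac14,\qquad|\kappa_i(u)-\kappa_i(u')|\le C\int|u-u'|\,d\mu. \tag{11}$$
Write $[u,u']$ for the problem $(G_1(u),G_2(u'))$. All these problems have the same priors. Their log-odds are $u-u'+\kappa\chi$, with $1/2\le\kappa\le3/2$.

We use differences $u-u'$ of two kinds: $\pm\sigma\zeta_b$, and
$$v=\Delta\sum_b\omega_b\zeta_b-4\Delta\sum_j\eta_j\varphi_j,\qquad\omega_b\in\{1,2\},\quad\eta_j\in\{0,1\}.$$
For large $\Lambda_0$, the first kind gives problems in $\mathcal G(\beta')$ and the second gives problems in $\mathcal G(\beta)$. Condition (A) is immediate. Condition (B) follows by scaling and Taylor's formula from
$$\sigma\le(2w)^{\beta'},\qquad\Delta\le(2w)^\beta,\qquad\Delta=(6h)^\beta,$$
since summing disjoint copies at most doubles the Hölder seminorm of the highest derivatives.

For (C), use (10). The measure of $\{0<|u-u'|\le t\}$ is at most $Cw(t/\sigma)^\alpha$ for the first kind and $CJw(t/\Delta)^\alpha$ for the second. Both are at most $Ct^\alpha$, as is the contribution of $\kappa\chi$. The constants in these checks depend only on $d$ and $B$.

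*B. The cycle:* Fix $x$ in the core of cube $j$, which lies in strip $b$. Condition on $U$ and on the labels of the learning sequence. Their joint law is the same in all the problems.

Under $[u,u']$, the two scores at $x$ are now independent. The law of the first depends only on $u$, and that of the second only on $u'$. Denote their smallest medians by $m_1(u)$ and $m_2(u')$. Independence gives
$$\begin{aligned}m_1(u)\ge m_2(u')&\ \Longrightarrow\ P\{\psi_n(x)=1\}\ge\tfrac14,\\ m_1(u)<m_2(u')&\ \Longrightarrow\ P\{\psi_n(x)=2\}\ge\tfrac14.\end{aligned} \tag{12}$$

By (11), changing $u$ or $u'$ by $4\sigma\varphi_j$ changes the corresponding class density by a squared Hellinger distance of at most $C\sigma^2h^d$. By (8), the conditional law of the data then changes in variation distance by at most
$$C(n\sigma^2h^d)^{1/2}\le\tfrac18. \tag{13}$$

Let $\operatorname{err}[u,u']$ be the conditional probability of a wrong decision at $x$, and put
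$$\operatorname{err}_b(u)=\operatorname{err}[u,u+\sigma\zeta_b]+\operatorname{err}[u+\sigma\zeta_b,u].$$

Take $z=\sum_b z_b\zeta_b-\sum_j z'_j\varphi_j$ with all coefficients in $[0,8\Delta]$, and take $v$ as above. For the fixed indices $b,j$, suppose that
$$\omega_b=1,\qquad\eta_j=0,\qquad z_b\le4\Delta,\qquad z'_j\le4\Delta. \tag{14}$$
Define
$$u_k=z+v+k\sigma(\zeta_b-4\varphi_j),\qquad k=0,\dots,K.$$
Then $u_K=z+v'$, where $v'$ is obtained from $v$ by setting $\omega_b=2$ and $\eta_j=1$. In particular, $v(x)=\Delta$ and $v'(x)=-2\Delta$.

At least one inequality must fail in the cycle
$$m_2(z)\le m_1(u_0)<m_2(u_1)\le m_1(u_2)<\cdots\le m_1(u_K)<m_2(z).$$

- If the first fails, (12) gives $\operatorname{err}[z+v,z]\ge1/4$.
- If the last fails, (12) gives $\operatorname{err}[z+v',z]\ge1/4$.
- If $k$ is even and $m_1(u_k)\ge m_2(u_{k+1})$, then decision 1 has probability at least $1/4$ in $[u_k,u_{k+1}]$. By (13), it has probability at least $1/8$ in $[u_k,u_k+\sigma\zeta_b]$, where it is wrong.
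- If $k$ is odd and $m_2(u_k)>m_1(u_{k+1})$, the same argument shows that decision 2 has probability at least $1/8$ in $[u_k+\sigma\zeta_b,u_k]$, where it is wrong.

Thus (14) implies
$$\tfrac18\le\operatorname{err}[z+v,z]+\operatorname{err}[z+v',z]+\sum_{k=0}^{K-1}\operatorname{err}_b(u_k). \tag{15}$$

*C. Averaging:* Let all the coefficients of $z$ and $v$ be independent and uniform on their ranges. The event (14) has probability $1/16$. On this event, $u_k$ is obtained from $z+v$ by translating $z_b$ and $z'_j$ within $[0,8\Delta]$. The expectation of $\operatorname{err}_b(u_k)$ over the event is therefore at most $E\operatorname{err}_b(z+v)$. The passage from $v$ to $v'$ likewise preserves probabilities.

Average (15) over the coefficients, the labels, and $U$. We obtain
$$\tfrac1{128}\le2E\operatorname{err}[z+v,z]+K\,E\operatorname{err}_b(z+v).$$
The random problems on the right no longer depend on $j$. On the cores, $|\ell|\ge\Delta$ in the first term. On the cores of strip $b$, $|\ell|=\sigma$ in the second. Integration over all cores, together with (1), gives
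$$c\Delta^\alpha\le\frac{W_n(\beta)}{\Delta}+\frac{JK\,W_n(\beta')}{\sigma}.$$
Since $K=\Delta/\sigma$ and $J\le(\Delta/\sigma)^\alpha$, this proves (9). ■

*Remark 2:* In all the problems just used, $\log g_1$ and $\log g_2$ themselves satisfy (B) with exponent $\beta$, for large $\Lambda_0$. Hence (9) remains true when both suprema are restricted to such densities.

*Proof of Theorem 2:*

*A. Limits on the exponents:* Let $s=\sup_{\beta\le B}e(\beta)$. By Theorem 1(iii), $0\le s\le s^*(B)$. Suppose that $e(\beta)>y(s,\beta)$ for some $\beta$. Then $y(s,\beta)<s$, and we may choose $s'<s$ so close to $s$ that
$$0<y:=y(s',\beta)<\min\{s',e(\beta)\}.$$
Choose $\beta'$ with $e(\beta')>s'$. Define $t$ by (7) with $s'$ in place of $s$, so that $y<t<s'$.

Take $\Delta=n^{-y}$ and an even $K$ of order $n^{t-y}\log n$. Then $\sigma$ is of order $n^{-t}/\log n$. By (7), $n\sigma^2\Delta^{d/\beta}\to0$. Since $t<s^*(B)$, we also have
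$$y/\beta=(1-2t)/d>t/B\ge\alpha t.$$
Thus (8) holds for large $n$. The left side of (9) is at most
$$n^{(1+\alpha)y}W_n(\beta)+Cn^{(1+\alpha)s'}(\log n)^{2+\alpha}W_n(\beta'),$$
which tends to zero. This contradiction proves (i).

*B. Construction of the procedure:* Take $r=\lceil B\rceil-1$ and $\delta=n^{-s}$, and let $n$ be large. For all $j\ge0$ with $\Delta_j:=2^{-j}/\log n\ge\delta$, put
$$\sigma_j=(\delta^{1+\alpha}\Delta_j)^{1/(2+\alpha)}.$$
There are $O(\log n)$ such indices, and $\delta\le\sigma_j\le\Delta_j$. Let $h_j$ be the smallest bandwidth with $nh_j^d\sigma_j^2\ge\log^2n$. The $h_j$ are nondecreasing in $j$. They tend to zero uniformly in $j$ because $s<1/2$.

Class $i$ computes the nonnegative integers
$$D_{ij}=\lfloor L_{ih_j}(x)/\Delta_j+U\rfloor.$$
By (3), all of them are less than some nonrandom integer $M=M_n$. Define
$$T_{in}=\Delta_0\sum_jD_{ij}M^{-j}.$$
Comparing the scores amounts to comparing the two strings of digits lexicographically.

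The same decisions result from the density estimates $f_{in}=e^{T_{in}}/N_i$. We have $|T_{in}-L_{ih_0}(x)|\le2\Delta_0\to0$, while $nh_0^d$ exceeds a positive power of $n$. Lemma 3 shows that these estimates are strongly consistent almost everywhere.

*C. Risk of the procedure:* Fix $\beta\le B$. Let $j_*$ be the largest index with $C_1h_j^\beta\le\Delta_j$, and write $\Delta_*=\Delta_{j_*}$.

Let $0<y<e_s(\beta)$. For large $n$ there is an index with $n^{-y}\le\Delta_j<2n^{-y}$. For this index,
$$h_j^\beta=n^{-\beta(1-2t)/d+o(1)},\qquad t=\frac{y+(1+\alpha)s}{2+\alpha}.$$
Since $y<y(s,\beta)$, (7) gives $\beta(1-2t)/d>y$. Hence $j_*$ exists and $\Delta_*\le2n^{-y}$ for large $n$. It follows that
$$\Delta_*\le n^{-e_s(\beta)+o(1)}. \tag{16}$$

Fix $x$ and put $Z_j=L_{1h_j}(x)-L_{2h_j}(x)$. By Lemma 2, with probability $1-O(n^{-2})$,
$$|Z_j-\ell(x)|\le\sigma_j+\Delta_*\qquad\text{for all }j\le j_*. \tag{17}$$

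Suppose that (17) holds and $\ell(x)>3\Delta_*$. Then $Z_{j_*}>\Delta_*$, so $D_{1j_*}>D_{2j_*}$. A wrong decision therefore requires $D_{1j}<D_{2j}$ for some $j<j_*$. This forces $Z_j<0$, and (17) then gives
$$\ell(x)<\tfrac32\sigma_j,\qquad|Z_j|\le\sigma_j.$$
Given the data, the probability over $U$ that the two digits differ is at most $|Z_j|/\Delta_j$.

The case $\ell(x)<-3\Delta_*$ is symmetric. Thus, whenever $|\ell(x)|>3\Delta_*$,
$$P\{\psi_n(x)\text{ is wrong}\}\le Cn^{-2}+\sum_j\frac{\sigma_j}{\Delta_j}\,\mathbf 1\{|\ell(x)|<\tfrac32\sigma_j\}.$$
By (1) and (C),
$$W_n(\beta)\le C\Big(\Delta_*^{1+\alpha}+n^{-2}+\sum_j\frac{\sigma_j^{2+\alpha}}{\Delta_j}\Big)\le C\big(\Delta_*^{1+\alpha}+\delta^{1+\alpha}\log n\big).$$
Together with (16), this gives $e(\beta)\ge e_s(\beta)$.

Finally, (i) gives $e\le e_{\tilde s}$ for some $\tilde s$. At the point $\beta_0$ with $s^*(\beta_0)=s$, we have $e_{\tilde s}(\beta_0)\ge s^*(\beta_0)$, which forces $\tilde s=s$. Therefore $e=e_s$. ■

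## VI. Conclusion

For densities bounded above and below on a cube, separate density estimates can exploit any known order of smoothness of the log-odds. The estimates need not be accurate, because identity (2) makes their biases cancel. What separate procedures cannot do is adapt to the smoothness. For $B\ge1$, $\alpha B\le1$, and large $\Lambda$, their best rate exponents on $(0,B]$ are exactly the functions $e_s$, each of which meets the minimax exponent at a single point.

Condition (A) is used throughout the upper bounds. Rates for densities that vanish or are unbounded, and lower bounds for larger margin exponents, are not determined here.
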